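# A Sharp Tolerance Threshold for Newton-ADMM on the Homogeneous Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-ADMM solves a cone program by applying a semismooth Newton method, with GMRES as the inner solver, to a positively homogeneous equation $F(z)=0$. We ask what keeps it away from the useless solution $z=0$. The initialization does not: with its published starting point and parameters, the method reaches exactly zero in three steps when asked to find a point in a large box. Near a regular nonzero solution, the protection comes from stopping GMRES early. With relative tolerance $\theta\|F(z)\|$ and $\theta$ above a threshold, the unregularized method converges quadratically, even when the primal-dual solution is not unique. For a unique, strictly complementary solution, we compute the threshold from the curvature of the cone. The formula is sharp up to a factor $\sqrt2$. Under one further condition, almost every direction has an exact threshold, below which a single step lands on zero.

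## 1 Introduction and related work

A *cone program* has the form

$$\text{minimize}\quad c^Tx\qquad\text{subject to}\quad b-Ax\in\mathcal K,\tag{1}$$

with data $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, $c\in\mathbf R^n$, and a closed convex cone $\mathcal K$. The homogeneous self-dual embedding (Ye et al., 1994) collects the solutions and infeasibility certificates of (1) into one convex cone. The price is that zero always solves the embedding, and says nothing about (1).

The splitting conic solver, SCS, applies the alternating direction method of multipliers (ADMM) to the embedding. Its iteration is nonexpansive, and so a suitable starting point keeps it away from zero (O'Donoghue et al., 2016, Section 3.4). Ali, Wong, and Kolter (2017) proposed *Newton-ADMM*, which applies a truncated semismooth Newton method to the ADMM residual $F$. They rely on the same initialization to exclude zero, and their quadratic convergence theorem assumes that every generalized Jacobian of $F$ is invertible. We will see that this assumption fails whenever (1) has a primal-dual solution or a certificate. Nevertheless, the method performs well in their experiments.

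Related methods modify the Newton step. Sopasakis et al. (2019) use safeguarded quasi-Newton directions, and Busseti et al. (2018) apply Levenberg–Marquardt steps to a normalized residual. At nonisolated solutions, fast rates are known for Newton methods that shift the Jacobian (Hu et al., 2022; Deng et al., 2025) or truncate its rank (Zeng, 2021).

The closest work to ours is by Rebjock and Boumal (2024), from whom we take the idea that an early-stopped Krylov method can ignore small eigenvalues. They treat conjugate gradients for smooth minimization, and obtain every order of convergence below two. Brown and Walker (1997) and Morikuni and Rozložník (2017) study GMRES on a single singular or nearly singular linear system.

In this paper, we analyze Newton-ADMM without modifying its step, and prove three results.

- The published algorithm can collapse to zero on a very simple linear program (Theorem 4.2).
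- If the GMRES tolerance is small but *not too small*, the method converges locally to a nonzero solution, and order two is attained (Theorem 4.3). The Jacobians are nonnormal, and $F$ may be nonsmooth at the limit.
- The lower bound on the tolerance is necessary, and its size is set by the curvature of $\mathcal K$ (Theorem 4.4). On one small second-order cone program, the tolerance $2\|F\|$ gives local quadratic convergence, while the tolerance $\|F\|$ sends points arbitrarily close to the solution to zero in one step.

In the classical theory of inexact Newton methods (Dembo et al., 1982; Martínez and Qi, 1995), tolerances need only an upper bound. Here they need a lower bound as well.

Section 2 reviews the method, and Section 3 gives the basic properties of its Newton system. Section 4 states the convergence results, Section 5 gives examples, and Section 6 is a discussion. All proofs are in the supplement.

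## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and symmetric matrices are vectorized isometrically.

### 2.1 The embedding and its residual

Let $k=n+m+1$ and $\mathcal C=\mathbf R^n\times\mathcal K^*\times\mathbf R_+$, so that $\mathcal C^*=\{0\}^n\times\mathcal K\times\mathbf R_+$. The embedding asks for $u=(x,y,\tau)\in\mathcal C$ and $v=(r,s,\kappa)\in\mathcal C^*$ with $Qu=v$, where

$$Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}=-Q^T.$$

A solution with $\tau>0$ gives a primal-dual solution of (1), and one with $\kappa>0$ gives a certificate of infeasibility.

Let $P$ be the projection onto $\mathcal C$. For $z=(\tilde u,u,v)\in\mathbf R^{3k}$, write $w=\tilde u-v$. The residual and its generalized Jacobians are

$$F(z)=\begin{bmatrix}(I+Q)\tilde u-u-v\\u-P(w)\\\tilde u-u\end{bmatrix},\qquad J=\begin{bmatrix}I+Q&-I&-I\\-D&I&D\\I&-I&0\end{bmatrix},\tag{2}$$

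where $D$ ranges over the Clarke Jacobian of $P$ at $w$. We write $\mathcal J(z)$ for the set of these matrices $J$. It is compact and upper semicontinuous in $z$ (Clarke, 1990). The zeros of $F$ form the convex cone

$$\mathcal S=\{(u,u,Qu):u\in\mathcal C,\ Qu\in\mathcal C^*\},$$

and we let $L$ be its linear span.

Every $D$ is symmetric with $0\preceq D\preceq I$ (Meng et al., 2005, Proposition 1). With $U=P(w)$ and $V=P(w)-w$, we also have

$$DU=U,\qquad DV=0.\tag{3}$$

Where $P$ is differentiable, (3) follows by differentiating the identity $P(a_1U-a_2V)=a_1U$, which holds for $a_1,a_2>0$. It is preserved by limits and convex combinations.

### 2.2 GMRES

For a matrix $J$ and a vector $f$, let $\operatorname{Kry}_j(J,f)=\operatorname{span}\{f,Jf,\dots,J^{j-1}f\}$. The $j$th GMRES iterate (Saad and Schultz, 1986) minimizes $\|f+J\Delta\|$ over $\Delta\in\operatorname{Kry}_j(J,f)$. The minimum is

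$$\rho_j=\min\{\|p(J)f\|:\ p\text{ a real polynomial},\ \deg p\le j,\ p(0)=1\}.$$

We always mean this standard version: started at zero, with no restarts or preconditioning, in exact arithmetic.

### 2.3 Newton-ADMM

At iteration $i$, the method picks $J\in\mathcal J(z^{(i)})$ and runs GMRES with $f=F(z^{(i)})$. The step $\Delta^{(i)}$ is the first GMRES iterate with $\rho_j\le\varepsilon^{(i)}\|f\|$. Then $z^{(i+1)}=z^{(i)}+t\Delta^{(i)}$, where $t$ is found by backtracking from $1$ until

$$\|F(z^{(i)}+t\Delta^{(i)})\|^2<(1-\alpha t)\|F(z^{(i)})\|^2.$$

Here $0<\alpha<1/2$. If an iterate is a zero of $F$, the method stops there.

The *default settings* of Ali et al. (2017) are as follows.

- The parameters are $\varepsilon^{(i)}=1/(i+1)$ and $\alpha=0.001$.
- The starting point has $\tilde u_\tau=u_\tau=v_\kappa=1$, and all other entries zero.
- On a nonnegative coordinate, $D_{jj}=1$ if $w_j\ge0$, and $D_{jj}=0$ otherwise.

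## 3 The Newton system and its basic properties

The first lemma holds for every closed convex cone. Part (a) is Euler's identity for homogeneous maps.

**Lemma 3.1.** *Let $J\in\mathcal J(z)$.*

*(a) We have $Jz=F(z)$.*

*(b) We have $\ker J=\{(p,p,q):q=Qp,\ Dp=p,\ Dq=0\}$, and $\ker J^T$ consists of the corresponding vectors $(p,p+q,q)$.*

*(c) The kernel and range of $J$ are complementary. The projector onto the kernel along the range has norm at most $\sqrt2$.*

*(d) The GMRES iterates for $J\Delta=-F(z)$ are unique, and eventually solve the system. If $J$ is invertible, the solution is $\Delta=-z$.*

By (a), every Jacobian at a nonzero solution is singular. Conditions (A5) and (A6) of Ali et al. (2017) require nonsingularity everywhere, so they can hold only if $\mathcal S=\{0\}$. By (d), wherever the Jacobian is invertible, the exact Newton step goes to zero.

Near a solution, then, we need GMRES to stop before it finds the exact step. Suppose that $J_0$ has complementary kernel and range. For $J$ near $J_0$, let $\Pi(J)$ be the spectral projector of $J$ for its $\dim\ker J_0$ eigenvalues of smallest modulus. It commutes with $J$ and depends continuously on $J$, and $J_0\Pi(J_0)=0$.

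**Lemma 3.2.** *Let $J_0$ be any real square matrix with complementary kernel and range, and let $\eta>0$. There are a constant $C$ and a neighborhood of $J_0$ such that, for every $J$ in the neighborhood, every $f$, and every $j\ge1$,*

$$\rho_{j-1}>(1+\eta)\|\Pi(J)f\|\quad\Longrightarrow\quad\|x\|\le C\|Jx\|\ \text{ for all }x\in\operatorname{Kry}_j(J,f).$$

The hypothesis concerns step $j-1$, and the conclusion concerns step $j$. The lemma therefore controls the first iterate that meets a tolerance, however far below the tolerance its residual falls.

## 4 Convergence guarantees

Fix a nonzero solution $z^\star=(u^\star,u^\star,v^\star)$, and let $w^\star=u^\star-v^\star$. Our local results use the following conditions.

- **A1.** For Theorems 4.3 and 4.4: $z^\star$ is in the relative interior of $\mathcal S$, and $\ker J=L$ for every $J\in\mathcal J(z^\star)$.
- **A2.** For Theorem 4.3: there is a constant $C$ with $\|F(z)-J(z-\bar z)\|\le C\|z-\bar z\|^2$ for all $z$ near $z^\star$, all $\bar z\in\mathcal S$ near $z^\star$, and all $J\in\mathcal J(z)$.
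- **A3.** For Theorem 4.4: $\dim L=1$, and $P$ has a Lipschitz Jacobian near $w^\star$. This implies (A2).
- **A4.** For Theorem 4.4(c): near $z^\star$, the degree of the minimal polynomial of the Jacobian of $F$ is at most its value at $z^\star$.

Condition (A2) is strong semismoothness (Sun and Sun, 2002), made uniform along $\mathcal S$. Condition (A4) is automatic if every eigenspace of the Jacobian at $z^\star$ is one-dimensional.

The next lemma verifies (A1) and (A2) under familiar hypotheses. We write $\circ$ for the blockwise Jordan product, which is $(XY+YX)/2$ for symmetric matrices.

**Lemma 4.1.** *Let $\mathcal K$ be a product of nonnegative orthants, second-order cones, and positive semidefinite cones. Then (A2) holds at every relative interior point of $\mathcal S$. Both (A1) and (A2) hold in either of the following cases.*

*(a) Strict complementarity: $y^\star+s^\star\in\operatorname{int}\mathcal K$ and $\tau^\star+\kappa^\star>0$.*

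*(b) Nondegeneracy: $\tau^\star>0$; the only $y$ with $A^Ty=0$ and $s^\star\circ y=0$ is zero; and the only $x$ with $y^\star\circ Ax=0$ is zero.*

Case (b) is the primal and dual nondegeneracy of Alizadeh et al. (1997), and allows $F$ to be nonsmooth at $z^\star$. Case (a) allows nonunique solutions, as well as infeasibility certificates.

We begin with the global question, which has a negative answer.

**Theorem 4.2 (Collapse under the default settings).** *There is an absolute constant $\omega_0$ with the following property. Let $\mathcal K$ be the nonnegative orthant, and suppose that*

$$c=0,\qquad b>0,\qquad A^Tb=0,\qquad\|b\|\ge\omega_0.$$

*Then Newton-ADMM, with its default settings, takes three full steps and reaches $z^{(4)}=0$.*

The proof works for any three fixed tolerances in $(0,2/3]$, with $\omega_0$ depending on them.

Next, we show that truncation protects the method locally.

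**Theorem 4.3 (Local convergence to a nonzero solution).** *Assume (A1) and (A2). Then*

$$\theta_0=\limsup_{z\to z^\star,\ z\notin\mathcal S,\ J\in\mathcal J(z)}\frac{\|\Pi(J)F(z)\|}{\|F(z)\|^2}$$

*is finite. For every $\theta>\theta_0$, there are constants $C,\bar\varepsilon>0$ and a neighborhood $\mathcal N$ of $z^\star$ with the following property. Suppose that $z^{(i_0)}\in\mathcal N$ and*

$$\theta\|F(z^{(i)})\|\le\varepsilon^{(i)}\le\bar\varepsilon\qquad\text{for all }i\ge i_0.\tag{4}$$

*Then all later steps are full steps, and the iterates converge to a nonzero point $z^\infty$ in the relative interior of $\mathcal S$. Moreover, for $i\ge i_0$,*

$$\|\Delta^{(i)}\|\le C\|F(z^{(i)})\|,\qquad\|z^{(i+1)}-z^\infty\|\le C\varepsilon^{(i)}\|z^{(i)}-z^\infty\|.$$

Since $z^\infty$ is a relative interior point, it gives a primal-dual solution or a certificate whenever one exists. The theorem covers three useful tolerance rules.

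- The rule $\varepsilon^{(i)}=\theta\|F(z^{(i)})\|$ converges quadratically.
- The rule $\varepsilon^{(i)}=\|F(z^{(i)})\|^q$, with $0<q<1$, has order $1+q$ and needs no knowledge of $\theta_0$.
- The default rule converges superlinearly once (4) holds at a single iterate in $\mathcal N$. Indeed, the proof shows that each step at least halves $\|F\|$, so (4) persists.

Finally, we compute $\theta_0$ and show that the lower bound in (4) is needed. Under (A3), let $D_\star$ and $J_\star$ be the Jacobians of $P$ at $w^\star$ and of $F$ at $z^\star$. For $h=(h_1,h_2,h_3)\notin L$, define

$$\gamma(h)=(h_1-h_3)^TD_\star(I-D_\star)(h_1-h_3),\qquad\Theta(h)=\frac{\gamma(h)}{\|z^\star\|\,\|J_\star h\|^2}.$$

The form $\gamma\ge0$ measures the curvature of the cone. It vanishes identically exactly when $D_\star$ is a projector, as for polyhedral cones. It is nonzero if $y^\star$ and $s^\star$ are both nonzero in some semidefinite block, or in some second-order block of dimension at least three.

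**Theorem 4.4 (The tolerance threshold).** *Assume (A1) and (A3).*

*(a) We have $\theta_0=\max_{h\notin L}\Theta(h)$.*

*(b) Let $\gamma(h)>0$ and $\theta\ge0$. For $z=z^\star+th$, let $\Delta$ be any vector with $\|F(z)+J\Delta\|\le\theta\|F(z)\|^2$. Then*

$$\limsup_{t\downarrow0}\frac{\|z+\Delta\|}{\|z^\star\|}\le\frac{\sqrt2\,\theta}{\Theta(h)}.$$

*(c) Assume also (A4). Let $W(h)=\operatorname{span}\{J_\star h,J_\star^2h,\dots\}$ and*

$$\Theta_c(h)=\Theta(h)\,\frac{\operatorname{dist}(z^\star,W(h))}{\|z^\star\|}\in\big[\Theta(h)/\sqrt2,\ \Theta(h)\big].$$

*Let $z^+$ be the result of one Newton-ADMM iteration from $z=z^\star+th$, with tolerance $\theta\|F(z)\|$. For almost every $h$ with $\gamma(h)>0$, the following holds for each fixed $\theta\ge0$.*

- *If $\theta>\Theta_c(h)$, then $\|z^+-z^\star\|=O(t)$ and $\operatorname{dist}(z^+,\mathcal S)=O(t^2)$ as $t\downarrow0$.*
- *If $\theta<\Theta_c(h)$, then $z^+=0$ for all sufficiently small $t>0$.*

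By (b), the conclusion of Theorem 4.3 is false for every $\theta<\theta_0/\sqrt2$, whichever linear solver is used. In the directions covered by (b), a tolerance of size $o(\|F\|)$ forces $z+\Delta\to0$ as $t\downarrow0$.

## 5 Examples

### 5.1 Finding a point in a box

The constraints $-M\le x_j\le M$ correspond to $A=[I;-I]$, $b=M\mathbf 1$, and $c=0$. Theorem 4.2 applies for all large $M$, in every dimension. The output $u_x/u_\tau$ of Newton-ADMM is then $0/0$, although the problem is strictly feasible.

### 5.2 A second-order cone program

The box example relies on poor scaling. The next one does not:

$$\text{minimize}\quad2x\qquad\text{subject to}\quad\|(1-x,\,2x)\|\le1+x.\tag{5}$$

The constraint says $x^2\le x$. Take the solution $z^\star$ with $\tau^\star=1$. In Section S.7, we verify (A1)–(A4) and compute

$$\theta_0=\frac{22}{5\sqrt8}\approx1.56,\qquad\operatorname*{ess\,sup}_h\Theta_c(h)=\frac{22}{5\sqrt{10}}\approx1.39.$$

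With tolerance $2\|F\|$, the method therefore converges quadratically from a whole neighborhood of $z^\star$. With tolerance $\|F\|$, every neighborhood of $z^\star$ contains a set of positive measure that is sent to zero in one step.

### 5.3 Minimum variance portfolios

Ali et al. (2017) write this problem with one second-order cone, and split the budget constraint into two inequalities. The two multipliers can be increased together, so the dual solution is never unique and $\dim L\ge2$.

Choose both multipliers positive. The second-order slack is nonzero. So is its multiplier, because the objective variable appears in no other constraint. The solution is therefore strictly complementary, and Lemma 4.1(a) and Theorem 4.3 apply.

## 6 Discussion

In Newton-ADMM, truncating GMRES is necessary for correctness. Near a regular solution on a curved cone, the exact Newton step goes to zero along every direction of positive curvature, while a suitably truncated step converges quadratically.

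Our results assume exact arithmetic, and we have not estimated $\omega_0$. The lower bound on the tolerance is proved only under (A3). For exponential cones, (A2) holds wherever the projection has a locally Lipschitz Jacobian, but we have not treated the remaining points, and (A1) must be checked separately. Finally, Theorem 4.2 shows that a global guarantee would require a change to the published algorithm.

---

# Supplement

## S.1 Proof of Lemma 3.1

(a) By (3), $Dw=D(U-V)=P(w)$. Now compare $Jz$ with $F(z)$ in (2).

(b) The third and first block rows of $J$ force a kernel vector to have the form $(p,p,q)$, with $q=Qp$. Set $a=p-q$. The second row says $p=Da$, and so $q=-(I-D)a$. Since $Q$ is skew-symmetric,

$$0=p^Tq=-a^TD(I-D)a.$$

As $D(I-D)\succeq0$, we get $D(I-D)a=0$. This gives $Dp=p$ and $Dq=0$. The converse is immediate.

For such a pair, direct multiplication gives $J^T(p,p+q,q)=0$. These vectors fill $\ker J^T$, because the two kernels have the same dimension.

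(c) Let $x=(p,p,q)\in\ker J$ and $\hat x=(p,p+q,q)$. Since $p^Tq=0$, we have $\hat x^Tx=\|x\|^2$ and $\|\hat x\|\le\sqrt2\|x\|$. For any $x'$ in the range of $J$,

$$\|x\|^2=\hat x^T(x+x')\le\sqrt2\,\|x\|\,\|x+x'\|.$$

This proves both claims.

(d) By (a), every Krylov space lies in the range of $J$. By (c), $J$ is invertible on its range. So the minimizers are unique, and the Cayley–Hamilton theorem gives a polynomial $p$ with $p(0)=1$ and $p(J)F(z)=0$. The last claim follows from (a). ∎

## S.2 Proof of Lemma 3.2

Suppose the lemma is false. Then there are $J_n\to J_0$, vectors $f_n$, and indices $j_n$ that satisfy the hypothesis, together with vectors

$$x_n=q_n(J_n)f_n\ne0,\qquad\deg q_n\le j_n-1,\qquad\|J_nx_n\|=o(\|x_n\|).$$

Reducing $q_n$ modulo the characteristic polynomial of $J_n$, we may assume that the degrees are bounded. Scale $q_n$ so that its coefficient vector has norm one. After passing to a subsequence, $q_n(t)\to t^ag(t)$, where $a\ge0$ is an integer and $g(0)\ne0$.

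Write $\Pi_n=\Pi(J_n)$, $\Pi_0=\Pi(J_0)$, and $\delta_n=\|\Pi_nf_n\|$. The matrices $J_n+\Pi_n$ have an invertible limit, and

$$(I-\Pi_n)x_n=(J_n+\Pi_n)^{-1}(I-\Pi_n)J_nx_n=o(\|x_n\|).$$

On the other hand, $\Pi_nx_n=q_n(J_n)\Pi_nf_n=O(\delta_n)$. Hence $\delta_n>0$ for large $n$, $x_n=O(\delta_n)$, and

$$(I-\Pi_n)q_n(J_n)f_n=o(\delta_n).\tag{S.1}$$

By Hurwitz's theorem, exactly $a$ roots of $q_n$ tend to zero. So $q_n=s_ng_n$ with real polynomials, where $s_n$ is monic, $s_n\to t^a$, and $g_n\to g$. The matrices $s_n(J_n)(I-\Pi_n)+\Pi_n$ converge to $J_0^a(I-\Pi_0)+\Pi_0$, which is invertible. We may therefore cancel $s_n$ in (S.1), to get

$$(I-\Pi_n)g_n(J_n)f_n=o(\delta_n).$$

Since $J_n\Pi_n\to0$, we also have

$$\Pi_ng_n(J_n)f_n=g_n(0)\Pi_nf_n+o(\delta_n).$$

The polynomial $g_n/g_n(0)$ is admissible at step $j_n-1$. It follows that $\rho_{j_n-1}\le(1+o(1))\delta_n$, which contradicts the hypothesis. ∎

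## S.3 Proof of Lemma 4.1

By Lemma 3.1(a), the left side of (A2) equals $\|J\bar z\|$. For $\bar z=(\bar u,\bar u,\bar v)\in\mathcal S$,

$$J\bar z=(0,\varphi,0),\qquad\varphi=(I-D)\bar u+D\bar v.\tag{S.2}$$

On the free block, $D=I$ and $\bar v=0$, so $\varphi$ vanishes there. All Jordan products and eigenvalues below refer to the remaining block, whose cone is the symmetric cone $\mathcal K\times\mathbf R_+$.

We use the following standard facts (Faraut and Korányi, 1994):

- multiplication by any element is a self-adjoint operator;
- two elements of the cone are orthogonal exactly when their Jordan product is zero;
- for an element with eigenvalues $\lambda_i$, multiplication acts as $(\lambda_i+\lambda_j)/2$ on the $(i,j)$ Peirce space of its Jordan frame.

Differentiating $U\circ V=0$, and then taking limits and convex combinations, gives

$$(U+V)\circ Dh=U\circ h\qquad\text{for all }h.\tag{S.3}$$

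**Condition (A2).** Let $z^\star$ be a relative interior point of $\mathcal S$. Let $z$ and $\bar z\in\mathcal S$ be near it, and set $d=\|z-\bar z\|$. From (S.3) and $U\circ V=\bar u\circ\bar v=0$, we get

$$(U+V)\circ\varphi=V\circ\bar u+U\circ\bar v=-(U-\bar u)\circ(V-\bar v)=O(d^2).\tag{S.4}$$

Call an eigenvalue of $w$ *small* if it tends to zero as $w\to w^\star$. Let $e(w)$ be the spectral idempotent of the small eigenvalues. They are separated from the other eigenvalues, so $e(\cdot)$ is smooth near $w^\star$. Let $E$ be the orthogonal projector onto the sum of the Peirce spaces whose two indices are both small. For matrices, $EX=eXe$, where $e=e(w)$.

Multiplication by $U+V=|w|$ commutes with $E$, and has a uniformly bounded inverse on $\ker E$. So (S.4) gives $(I-E)\varphi=O(d^2)$. Multiplication by $U$ also commutes with $E$, so (S.3) gives $(I-E)DE=0$. By symmetry, $D$ commutes with $E$. It remains to show that $E\bar u$ and $E\bar v$ are $O(d^2)$.

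Since $z^\star$ is a relative interior point, $z^\star-t\bar z\in\mathcal S$ for small $t>0$. The ranks of $\bar u$ and $\bar v$ are therefore at most those of $u^\star$ and $v^\star$. Thus the small eigenvalues of $\bar w=\bar u-\bar v$ are zero, and $\bar e=e(\bar w)$ satisfies $\bar e\circ\bar u=\bar e\circ\bar v=0$.

The element $E\bar u$ lies in the cone, so its norm is at most a constant times its inner product with the identity. That inner product is

$$e^T\bar u=\big((e-\bar e)\circ(e-\bar e)\big)^T\bar u=O(d^2).$$

The same argument applies to $\bar v$. This proves (A2).

**Condition (A1).** Define the subspace

$$L'=\{(p,p,q):\ q=Qp,\ q_r=0,\ v^\star\circ p=0,\ u^\star\circ q=0\},$$

where $q_r$ is the free block of $q$. For $\bar z\in\mathcal S$, skew-symmetry gives $\bar u^Tv^\star+\bar v^Tu^\star=0$. Both terms are nonnegative, so both vanish, and $L\subseteq L'$. Also, Lemma 3.1(b) and (S.3) give $\ker J\subseteq L'$ for every $J\in\mathcal J(z^\star)$.

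In case (a), the supports of $u^\star$ and $v^\star$ are complementary. So for $(p,p,q)\in L'$, the element $p$ is supported where $u^\star$ is positive definite, and $q$ is supported where $v^\star$ is positive definite. Hence $z^\star\pm t(p,p,q)\in\mathcal S$ for small $t$.

In case (b), take $(p,p,q)\in L'$, and subtract a multiple of $z^\star$ to make $p_\tau=0$. Then $A^Tp_y=0$, $s^\star\circ p_y=0$, and $y^\star\circ Ap_x=0$. So $p=0$, and $L'$ is spanned by $z^\star$.

In both cases, $L'=L$ and $z^\star$ is a relative interior point of $\mathcal S$, so (A2) holds. Apply (A2) with $z=z^\star$ and $\bar z=z^\star+tx$, where $x\in L$, and let $t\to0$. This gives $Jx=0$. Thus $\ker J=L$. ∎

## S.4 Proof of Theorem 4.2

Let $\omega=\|b\|$ and $\delta=1/\omega$. All limits are as $\delta\to0$, and in this section $i$ is the imaginary unit.

Identify the plane spanned by $(0,0,1)$ and $(0,b/\omega,0)$ in $\mathbf R^k$ with $\mathbf C$, sending these two vectors to $1$ and $i$. Then $Q$ acts on the plane as multiplication by $i\omega$. We will meet two Jacobians:

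$$J_+=\begin{bmatrix}1+i\omega&-1&-1\\-1&1&1\\1&-1&0\end{bmatrix},\qquad J_-=\begin{bmatrix}1+i\omega&-1&-1\\0&1&0\\1&-1&0\end{bmatrix}.$$

The default choice at $w=0$ is $J_+$. Since $b>0$, the Jacobian is $J_-$ when $\operatorname{Re}w<0$ and $\operatorname{Im}w<0$. So the computation takes place in $\mathbf C^3$, with *real* polynomials, and depends only on $\omega$.

**First step.** Here $z^{(1)}=(1,1,1)$. With $f=F(z^{(1)})$,

$$\begin{aligned}f&=(i\omega-1,\ 1,\ 0),\\J_+f&=(-\omega^2-2,\ 2-i\omega,\ i\omega-2),\\J_+^2f&=\big(-(1+i\omega)(\omega^2+2),\ \omega^2+2,\ i\omega-\omega^2-4\big).\end{aligned}$$

The real inner product of $f$ and $J_+f$ is $\omega^2+4$, while $\|f\|\|J_+f\|\sim\omega^3$. So $\rho_1/\|f\|\to1$.

Write the second GMRES iterate as $(a_1f+a_2J_+f)/(\omega^2+2)$, with $a_1,a_2$ real. Let $\sigma=(2-i\omega)/(\omega^2+2)$. The residual is

$$\big(i\omega(1-a_2)-(1+a_1+a_2),\ \ 1+a_2+a_1\sigma,\ \ -a_2-(a_1+a_2)\sigma\big).$$

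It is $O(1)$ at $(a_1,a_2)=(-2,1)$. Hence $\rho_2/\|f\|\to0$, GMRES stops at step two, and the optimal $a_1,a_2$ are bounded. Since $\operatorname{Re}\sigma$ and $|\sigma|^2$ are $O(\delta^2)$, the normal equations give

$$1+a_1+a_2=O(\delta^2),\qquad\omega^2(1-a_2)=1+2a_2+O(\delta^2).$$

Thus $a_2=1-3\delta^2+O(\delta^4)$ and $a_1=-2+O(\delta^2)$. The full step leads to

$$z^{(2)}=(-2i\delta,\ 1-i\delta,\ 1+i\delta)+O(\delta^2),\qquad w=-1-3i\delta+O(\delta^2).$$

The Jacobian there is $J_-$. The first block of $F$ is linear, so its value at $z^{(2)}$ is the first entry of the residual, which is $3i\delta+O(\delta^2)$. Hence $F(z^{(2)})\to(0,1,-1)$, and the full step is accepted.

**Second step.** The eigenvalues of $J_-$ are $1,\mu,\nu$, where $\mu\nu=1$, $\mu+\nu=1+i\omega$, and

$$\nu=-i\delta+\delta^2+O(\delta^3).$$

The eigenvectors are $E_1=(0,1,-1)$, $E_\mu=(1,0,\nu)$, and $E_\nu=(\nu,0,1)$. They form a uniformly well-conditioned basis. Writing $z^{(2)}=\eta E_1+\xi E_\mu+\zeta E_\nu$, we find

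$$\eta=1-i\delta+O(\delta^2),\qquad\zeta=2+O(\delta^2).$$

Now let $f=F(z^{(2)})=\eta E_1+X_0E_\mu+\nu\zeta E_\nu$. The first entry of $f$ gives $X_0=3i\delta+O(\delta^2)$. Therefore

$$f\to(0,1,-1),\qquad J_-f\to(-3,1,-1),\qquad\delta J_-^2f\to(-3i,0,0).$$

So $\rho_2^2/\|f\|^2\to9/11>(2/3)^2$, and GMRES continues to step three.

A real polynomial $p$ of degree at most three, with $p(0)=1$, is freely parametrized by $a=p(1)\in\mathbf R$ and $X=p(\mu)X_0\in\mathbf C$. With $Y=p(\nu)\nu\zeta$, the residual is

$$R=a\eta E_1+XE_\mu+YE_\nu=(X+\nu Y,\ \ a\eta,\ \ Y+\nu X-a\eta).$$

Evaluated at $\nu$, the Lagrange basis polynomials for the nodes $0,1,\mu,\bar\mu$ are $1+i\delta+O(\delta^2)$, $O(\delta)$, $O(\delta^3)$, and $O(\delta^3)$, respectively. So $Y$ is the real-affine function

$$Y=\big(-2i\delta+4\delta^2+O(\delta^3)\big)+O(\delta^2)\,a+O(\delta^3)\,X+O(\delta^3)\,\bar X.$$

Taking $a=X=0$ shows that $\rho_3=O(\delta)$, so GMRES stops at step three. At the minimizer, $R$, $a$, and $X$ are $O(\delta)$. Hence

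$$Y=-2i\delta+4\delta^2+O(\delta^3).$$

Stationarity of $\|R\|^2$ in $X$ and in $a$ gives

$$R_1+\bar\nu R_3=O(\delta^4),\qquad\operatorname{Re}\big(\bar\eta(R_2-R_3)\big)=O(\delta^3).$$

The first equation shows that $X=O(\delta^2)$. The second then gives

$$2a|\eta|^2=\operatorname{Re}(\bar\eta Y)+O(\delta^3)=6\delta^2+O(\delta^3).$$

Returning to the first equation, we get $X=-2(\operatorname{Re}\nu)Y+\bar\nu a\eta+O(\delta^4)$. Thus

$$a=3\delta^2+O(\delta^3),\qquad X=7i\delta^3+O(\delta^4).\tag{S.5}$$

The full step leads to $z^{(3)}=J_-^{-1}R$. At this point,

$$w=(Y/\nu)(\nu-1)+O(\delta^2)=-2-4i\delta+O(\delta^2).$$

So the Jacobian is again $J_-$, and $F(z^{(3)})=R$. Since $\|R\|\sim|Y|\sim2\delta$, the full step is accepted.

**Third step.** Let $p$ be the residual polynomial of GMRES at step four. Then $\|p(J_-)R\|\le\|R\|$. By (S.5), this forces $p(1)=O(\delta^{-1})$ and $p(\mu)=O(\delta^{-2})$.

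Interpolate $p$ at the five nodes $1,\mu,\bar\mu,\nu,\bar\nu$, and evaluate at zero. The weight of a node $\lambda$ is $\prod_{\lambda'\ne\lambda}\lambda'/(\lambda'-\lambda)$. The weights are $O(\delta^2)$ for the node $1$, $O(\delta^5)$ for $\mu$ and $\bar\mu$, and $1/2+o(1)$ for $\nu$ and $\bar\nu$. Therefore

$$1=p(0)\le(1+o(1))\,|p(\nu)|+O(\delta).$$

The functional $x\mapsto x_2+x_3-\nu x_1$ vanishes on $E_1$ and $E_\mu$, equals $1-\nu^2$ on $E_\nu$, and has norm $\sqrt2+o(1)$. Applying it to $p(J_-)R$ gives

$$\rho_4\ge\big(1/\sqrt2-o(1)\big)|Y|>\tfrac23\|R\|.$$

So GMRES continues to step five. The real quintic whose roots are the five nodes annihilates $J_-$, and hence $\rho_5=0$. Since $J_-$ is invertible on $\mathbf C^3$, the step is $-z^{(3)}$. The line search accepts it, because $F(0)=0$. ∎

## S.5 Proof of Theorem 4.3

By (A1) and Lemma 3.1(b), all matrices in $\mathcal J(z^\star)$ have the same kernel $L$ and the same left kernel. They therefore have the same range, which we call $M$. Let $\Pi_\star$ be the projector onto $L$ along $M$.

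Take $z\notin\mathcal S$ near $z^\star$ and $J\in\mathcal J(z)$, and write $F=F(z)$ and $\Pi=\Pi(J)$. By compactness and upper semicontinuity, $\Pi\to\Pi_\star$ uniformly as $z\to z^\star$. For the same reason, there is a constant $c_0>0$ with

$$\|Jx\|\ge c_0\|x\|\qquad\text{for all }x\in M.\tag{S.6}$$

Let $\bar z=\Pi_\star z$ and $d=\|z-\bar z\|$. Points of $L$ near $z^\star$ lie in $\mathcal S$, so $\bar z\in\mathcal S$. Condition (A2) says that $J\bar z=O(d^2)$. Since $F=J(z-\bar z)+J\bar z$, the bound (S.6) shows that $\|F\|$ lies between two positive multiples of $d$.

**The threshold is finite.** For a unit vector $x\in L$, apply (A2) to both $\bar z$ and $\bar z+dx$. Subtracting gives $Jx=O(d)$, and so $\|J\Pi_\star\|=O(d)$. The identity

$$J\Pi=\Pi J\Pi_\star+J\Pi(\Pi-\Pi_\star),$$

together with $\Pi\to\Pi_\star$, gives $\|J\Pi\|=O(d)$. Consequently,

$$\Pi F=J\Pi(z-\bar z)+\Pi J\bar z=O(d^2),$$

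and $\theta_0<\infty$.

**One step.** Choose $\eta>0$ with $(1+\eta)\theta_0<\theta$. Suppose that $\theta\|F\|\le\varepsilon<1$, and that GMRES stops at step $j$. If $z$ is close enough to $z^\star$, then

$$\rho_{j-1}>\varepsilon\|F\|\ge\theta\|F\|^2\ge(1+\eta)\|\Pi F\|.$$

Cover $\mathcal J(z^\star)$ by finitely many of the neighborhoods from Lemma 3.2. The lemma gives $\|\Delta\|\le C\|J\Delta\|\le2C\|F\|$, with $C$ independent of $z$, $J$, and $\varepsilon$.

Let $z^+=z+\Delta$, $\bar z^+=\Pi_\star z^+$, and $d^+=\|z^+-\bar z^+\|$. Since $\Delta=O(d)$, we have $\bar z^+\in\mathcal S$ and $\|z-\bar z^+\|=O(d)$. Also,

$$J(z^+-\bar z^+)=(F+J\Delta)-J\bar z^+.$$

By (A2) and (S.6),

$$d^+=O\big(\|F+J\Delta\|+d^2\big).\tag{S.7}$$

As $d=O(\|F\|)=O(\varepsilon)$, it follows that $d^+=O(\varepsilon d)$ and $\|F(z^+)\|=O(\varepsilon\|F\|)$. Choose $\bar\varepsilon<1$ so small that both $d$ and $\|F\|$ are at least halved. Since $1/4<1-\alpha$, the line search accepts the full step.

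**The whole sequence.** Write $d_i$ for the value of $d$ at $z^{(i)}$. The steps have length $O(d_i)$, and $d_i$ at least halves at each step. So the total path length is $O(d_{i_0})$. If $\mathcal N$ is small enough, induction keeps all iterates in the region where our estimates hold.

The iterates thus converge to a point $z^\infty\in L$ close to $z^\star$. This point is nonzero and lies in the relative interior of $\mathcal S$. Summing the remaining steps gives $\|z^{(i)}-z^\infty\|=O(d_i)$. Conversely, $d_i=\|(I-\Pi_\star)(z^{(i)}-z^\infty)\|=O(\|z^{(i)}-z^\infty\|)$. The claimed rate now follows from $d_{i+1}=O(\varepsilon^{(i)}d_i)$. ∎

## S.6 Proof of Theorem 4.4

We keep the notation of Section S.5. Now $\Pi$ has rank one, so $J\Pi=\lambda\Pi$ for a real eigenvalue $\lambda$. We first compute $\lambda$.

The point $\bar z=(\bar u,\bar u,\bar v)$ is a positive multiple of $z^\star$. By homogeneity, its Jacobian is $J_\star$, so $J-J_\star=O(d)$. Let $\ell=(\bar u,\bar u+\bar v,\bar v)$. By Lemma 3.1, $\ell^TJ=O(d)$ and $\ell^T\bar z=\|\bar z\|^2$. Using (S.2) and $\bar u^T\bar v=0$, and then (3), we get

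$$\begin{aligned}\ell^TJ\bar z&=\bar u^T(I-D)\bar u+\bar v^TD\bar v\\&=(U-\bar u)^T(I-D)(U-\bar u)+(V-\bar v)^TD(V-\bar v).\end{aligned}$$

With $\bar w=\bar u-\bar v$, we have

$$U-\bar u=D_\star(w-\bar w)+O(d^2),\qquad V-\bar v=-(I-D_\star)(w-\bar w)+O(d^2).$$

Substituting gives $\ell^TJ\bar z=\gamma(z-\bar z)+O(d^3)$. Moreover,

$$(I-\Pi)\bar z=(J+\Pi)^{-1}(I-\Pi)J\bar z=O(d^2).$$

Hence $\lambda\,\ell^T\Pi\bar z=\ell^TJ\Pi\bar z=\gamma(z-\bar z)+O(d^3)$. It follows that

$$\lambda=\frac{\gamma(z-\bar z)}{\|z^\star\|^2}+o(d^2),\qquad\Pi F=\lambda\Pi z=\frac{\gamma(z-\bar z)}{\|z^\star\|^2}\,z^\star+o(d^2).\tag{S.8}$$

By (3), adding a multiple of $z^\star$ to $h$ changes neither $\gamma(h)$ nor $\Theta(h)$.

**Part (a).** We have $\|F\|^2=\|J_\star(z-\bar z)\|^2+O(d^3)$. By (S.8),

$$\|\Pi F\|/\|F\|^2=\Theta(z-\bar z)+o(1).$$

The function $\Theta$ is homogeneous of degree zero, and continuous on the unit sphere of $M$. This proves (a).

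**Part (b).** Let $R=F+J\Delta=J(z+\Delta)$, so that $\|R\|\le(\theta+o(1))t^2\|J_\star h\|^2$. Then $(I-\Pi)(z+\Delta)=O(t^2)$. By (S.8), $\lambda\sim t^2\gamma(h)/\|z^\star\|^2>0$. By Lemma 3.1(c), $\|\Pi\|\le\sqrt2+o(1)$. Therefore

$$\|\Pi(z+\Delta)\|=\frac{\|\Pi R\|}{\lambda}\le\frac{\sqrt2\,\theta}{\Theta(h)}\|z^\star\|+o(1).$$

**Part (c).** The bounds on $\Theta_c$ follow from $W(h)\subseteq M$ and $\|\Pi_\star\|\le\sqrt2$.

Let the minimal polynomial of $J_\star$ have degree $g+1$. Zero is a simple root of it, by Lemma 3.1(c). If $h$ lies outside a finite union of proper subspaces, then no proper divisor of this polynomial annihilates $h$. Fix such an $h$, with $\gamma(h)>0$. Then $W=W(h)$ has dimension $g$, and $J_\star$ is invertible on $W$.

As $t\downarrow0$, the vectors $J^jF/t$, for $j=1,\dots,g$, converge to a basis of $W$. So, up to step $g$, the GMRES residual polynomials have bounded coefficients, and the GMRES iterates are $O(t)$.

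By (A4), the minimal polynomial of $J$ has degree at most $g+1$. Since $\lambda>0$, the matrix $J$ is invertible, and so $\rho_{g+1}=0$. Also, $\lambda$ is a root of this polynomial, but is not an eigenvalue of $J$ on the range of $I-\Pi$. Hence

$$W_t=\operatorname{span}\{J^j(I-\Pi)F:\ j\ge0\}$$

has dimension at most $g$. The vectors $J^j(I-\Pi)F/t$, for $j=1,\dots,g$, converge to a basis of $W$. So they span $W_t$ for small $t$, and $W_t\to W$.

For a polynomial $p$ of degree at most $g$, with bounded coefficients and $p(0)=1$,

$$p(J)F=p(\lambda)\Pi F+p(J)(I-\Pi)F=\Pi F+p(J)(I-\Pi)F+O(t^4).$$

The term $p(J)(I-\Pi)F$ lies in $W_t$. Conversely, every vector of $W_t$ of size $O(t)$ arises from such a polynomial. By (S.8), we conclude that

$$\rho_g=\operatorname{dist}(\Pi F,W_t)+O(t^4)=\big(\Theta_c(h)+o(1)\big)\|F\|^2.$$

If $\theta>\Theta_c(h)$, then GMRES stops by step $g$, so $\Delta=O(t)$. The estimate (S.7) applies, and gives $\operatorname{dist}(z+\Delta,\mathcal S)=O(t^2)$. If $\theta<\Theta_c(h)$, then GMRES reaches step $g+1$, and $\Delta=-z$. In both cases, the line search accepts the full step. ∎

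## S.7 Further details on the second-order cone example

Problem (5) has $A=(1,-2,-1)^T$, $b=(1,0,1)^T$, and $c=2$. A strictly complementary solution is

$$x^\star=0,\qquad y^\star=(-1,0,1),\qquad s^\star=(1,0,1),\qquad\tau^\star=1,\qquad\kappa^\star=0.$$

So (A1) and (A2) hold, and $P$ is smooth near $w^\star$. We have $\|z^\star\|^2=8$. The left null vector $\ell^\star=(u^\star,u^\star+v^\star,v^\star)$ has $\|\ell^\star\|^2=10$.

On the $y$-block, use the orthonormal basis $e_+=y^\star/\sqrt2$, $e_0=(0,1,0)$, $e_-=s^\star/\sqrt2$. In the coordinates $a=(a_x,a_+,a_0,a_-,a_\tau)$, we have $D_\star=\operatorname{diag}(1,1,\tfrac12,0,1)$ and

$$Qa=\big(2a_\tau-\sqrt2a_+-2a_0,\ \ \sqrt2a_x,\ \ 2a_x,\ \ \sqrt2a_\tau,\ \ -2a_x-\sqrt2a_-\big).$$

By Lemma 3.1(b), the kernel of $J_\star$ is given by $p_x=p_0=p_-=0$ and $p_+=\sqrt2p_\tau$. So $\dim L=1$, and (A3) holds.

**Condition (A4).** We show that every complex eigenspace of $J_\star$ is one-dimensional. We have just done so for the eigenvalue $0$. For the eigenvalue $1$, the eigenvectors are $(0,-a,a)$ with $D_\star a=0$, and these form a line.

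For an eigenvalue $\mu\ne0,1$, an eigenvector is determined by its first block $a$. Eliminating the other two blocks gives

$$(1-\mu)^3a=(D_\star-\chi I)(I-Q)a,\qquad\chi=\mu(1-\mu)\ne0.$$

Let $D_j$ be the $j$th diagonal entry of $D_\star$. If $D_j=\chi$, then row $j$ says $a_j=0$. Otherwise, it says $(Qa)_j=\sigma_ja_j$, where $\sigma_j=1-(1-\mu)^3/(D_j-\chi)$. Different values of $D_j$ give different values of $\sigma_j$.

- Suppose $\chi=1$. Then $a_x=a_+=a_\tau=0$, and $\sigma_0a_0=\sigma_-a_-=0$. At most one of $a_0,a_-$ is free.
- Suppose $\chi\ne1$. It suffices to show that $a_-=0$ forces $a=0$. Row $-$ gives $a_\tau=0$, and row $\tau$ then gives $a_x=0$. Rows $+$ and $0$ show that one of $a_+,a_0$ vanishes. Row $x$ gives $\sqrt2a_++2a_0=0$, so both vanish.

Thus the minimal polynomial of $J_\star$ has the largest possible degree, and (A4) holds. For almost every $h$, the space $W(h)$ is the whole range of $J_\star$, which is $(\ell^\star)^\perp$. Hence $\Theta_c(h)=\sqrt{8/10}\,\Theta(h)$ almost everywhere.

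**The constants.** Here $\gamma(h)=\tfrac14(\psi^Th)^2$, where $\psi=(e_0,0,-e_0)$. By least squares duality,

$$\max_{h\notin L}\frac{(\psi^Th)^2}{\|J_\star h\|^2}=\min\{\|\xi\|^2:\ J_\star^T\xi=\psi\}.$$

The solutions of $J_\star^T\xi=\psi$ are $\xi=(a,\,a+Qa,\,Qa)$, where $D_\star(a+Qa)=a-e_0$. The last equation means that

$$a_x=a_-=0,\qquad a_0=2,\qquad2a_\tau-\sqrt2a_+=4.$$

Then $\|\xi\|^2=2(4+a_+^2+3a_\tau^2)$. Its minimum under the last constraint is $2(4+24/5)=88/5$. So the maximum of $\gamma(h)/\|J_\star h\|^2$ is $22/5$, which gives both constants in Section 5.2.

Finally, the directions with $\sqrt{8/10}\,\Theta(h)>1$ form a nonempty open cone. With tolerance $\|F\|$, Theorem 4.4(c) shows that almost every ray from $z^\star$ in these directions has an initial segment that is sent to zero. Integrating in polar coordinates gives the claim of positive measure. ∎
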